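\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\F}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\bPsi}{\overline\Psi}

\title{A short proof of uniform two-stage inference\\
for generalized impulse responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Dufour and Wang (2024):
the $t$-ratio of their two-stage estimator of \emph{generalized impulse
responses} (GIRs) is asymptotically standard normal, uniformly over stationary,
I(1) and I(2) vector autoregressions and over growing horizons. One argument
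covers all orders of integration, and one number bounds all approximation
errors. The only limit theorem taken from the literature is the martingale
central limit theorem. The original theorem assumes a lower bound on a scaled
sample covariance matrix. We dispense with that assumption by applying a scalar
filter which turns any non-explosive autoregression into a finite moving average.

\medskip\noindent\textbf{Keywords.} Multi-horizon projection; Two-stage
estimation; Uniform inference; Unit roots.

\noindent\textbf{JEL classification}: C12; C32.
\end{abstract}

\section{Introduction}

In the tradition of Wiener (1956) and Granger (1969), one time series causes
another when it helps to predict it. Dufour and Renault (1998) showed that, in a
vector autoregression (VAR), causality $h$ periods ahead is governed by the
coefficients of the projection of $y_{t+h}$ on current and past observations.
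These coefficients are the generalized impulse responses (GIRs). Their first
block is the usual impulse response.

GIRs can be estimated by least squares (LS), as in Jord\`a (2005) and Dufour,
Pelletier and Renault (2006), but the standard errors must then allow for serial
correlation. Dufour and Wang (2024), henceforth DW, avoid this by using VAR
residuals as instruments. Their main theorem (Proposition 5.3) says that the
resulting $t$-ratio is asymptotically normal, uniformly in the persistence of
the data and in the horizon. Its proof fills more than fifty pages. It passes
through an infeasible estimator and treats each order of integration with its
own rotation, scaling and partitioned inverse. It also relies on a high-level
eigenvalue condition (their Assumption 5.1).

The proof given here makes three simplifications.

First, we bound all remainders in the same way. Let $a$ be the sum of the norms
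of the moving-average weights in the projection error, let $\sigma^2$ be the
asymptotic variance of the estimator, and let $T$ be the sample size. Once the
extra lags are partialled out, the triangle inequality shows that each remainder
in the $t$-ratio is $O_p(\eta)$, where $\eta=a/(\sigma\sqrt T)$. Each of DW's
three horizon conditions implies $\eta\to0$, so no separate cases are needed.

Second, the same number controls the law of large numbers for the squared score.
This step takes about ten pages in DW (Appendix D.9), with a recursion for
impulse responses in the stationary case. Here the weights are arbitrary, and
the Cauchy--Schwarz inequality replaces the recursion.

Third, we scale the regressors by their own covariance matrix and prove the
eigenvalue bound that we need. The proof uses the Cayley--Hamilton theorem and
the law of large numbers just mentioned. The roots of the VAR never have to be
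classified, and the theorem follows with one assumption fewer.

\emph{Relevant Literature}--The estimator, its standard error, the reordered
score and the theorem are due to DW, and we know of no proof other than theirs.
It builds on Montiel Olea and Plagborg-M{\o}ller (2021), who study the first
block of coefficients under lag-augmented LS. From these two papers we keep mean
independence, the martingale in reversed time, and the division of the squared
score into squares (handled by cumulants) and cross products. Lag augmentation
goes back to Toda and Yamamoto (1995) and Dolado and L\"utkepohl (1996).

High-level eigenvalue conditions also appear in Montiel Olea and
Plagborg-M{\o}ller (2021), Xu (2023), and Guo, Wang and Xu (2026). Holberg and
Ditlevsen (2023) scale by a population covariance, as we do, and derive uniform
approximations for conditionally homoskedastic processes that are at most I(1).
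Simchowitz et al.\ (2018) bound the sample covariance of a Gaussian system from
below by the covariance accumulated over a block of dates. The use of the
characteristic polynomial to bound a design matrix goes back at least to Lai and
Wei (1985), and Simchowitz, Boczar and Recht (2019) use filters built from
polynomials in a power of the transition matrix. Lemma \ref{gram} combines these
ideas, with blocks whose length is a small fraction of the sample.

\emph{Outline}--Sections \ref{s2} and \ref{s3} describe the model and the
estimator. Section \ref{s4} treats the score, Section \ref{s5} states the main
result, and Section \ref{s6} concludes. Appendix \ref{sA} lists two auxiliary
lemmas and Appendix \ref{sB} contains all proofs. Appendix \ref{sC} comments on
the parameter space.

\section{Framework}\label{s2}

\subsection{Model and parameter space}

The $K$-dimensional series $y_1,\dots,y_T$ satisfies
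\begin{equation}
\Phi(L)y_t=u_t\quad(t\ge1),\qquad y_t=0\quad(t\le0),\qquad
\Phi(L)=I-\sum_{i=1}^p\Phi_iL^i .
\end{equation}
The law of the white noise $(u_t)_{t\in\mathbb Z}$ is fixed, with covariance
matrix $\Sigma_u$, and $\F_t$ is generated by $u_1,\dots,u_t$. Put $d=pK$,
$x_t=(y_t',\dots,y_{t-p+1}')'$ and $\Phi=(\Phi_1,\dots,\Phi_p)$. Then
$x_t=Ax_{t-1}+Ju_t$ for $t\ge1$, where $A$ is the companion matrix and
$J=(I_K,0)'$. We write $\|\cdot\|$ for the Frobenius norm,
$\|X\|_r=(\E\|X\|^r)^{1/r}$, and $\preceq$ for the positive semi-definite order.

\begin{definition}[Parameter space]
For $\delta\in\{0,\dots,p\}$ and $\bar c<\infty$, the set
$\mathcal A(\delta,\bar c)$ consists of those $\Phi$ for which
\[
\Phi(L)=S(L)D(L),\qquad D(L)=(I-R_1L)\cdots(I-R_\delta L),
\]
where $\|R_i^j\|\le\bar c$ for all $i$ and all $j\ge0$, and the polynomial
$S(L)$ has inverse $\sum_{j\ge0}\Theta_jL^j$ with
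$\sum_j\|\Theta_j\|\le\bar c$.
\end{definition}

This contains DW's space $\mathcal B(\delta,c,\epsilon)$, $\delta\le2$. There
$\Phi(L)=B(L)\prod_{i\le\delta}(I-P_iL)\,\Pi$, each $P_i$ is diagonal with
entries in $[-1,1]$, $B(0)=\Pi^{-1}$, and the $j$th power of the companion
matrix of $\Pi B(L)$ has norm below $c_1(1-\epsilon)^j$. To see the inclusion,
take $S(L)=B(L)\Pi$ and $R_i=\Pi^{-1}P_i\Pi$. As in DW's proofs, the factor
$\|\Pi\|\|\Pi^{-1}\|$ is understood to be bounded; Appendix \ref{sC} shows that
the theorem would otherwise fail. Their restriction linking $P_1$ to $P_2$ is
not needed.

Fix $\alpha\in(0,1)$. Throughout, $\Phi\in\mathcal A(\delta,\bar c)$,
$1\le h\le\alpha T$, and $w\in\mathbb R^d$ is a unit vector. The letter $C$
denotes positive constants that depend only on $K,p,\bar c,\alpha$ and the law
of $(u_t)$. Limits and $O_p$ symbols refer to an \emph{arbitrary sequence} of
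triples $(\Phi,h,w)$ as $T\to\infty$.

\subsection{Multi-horizon projection}

Let $\Phi(L)^{-1}=D(L)^{-1}S(L)^{-1}=\sum_j\Psi_jL^j$. Multiplying the series
gives, for every $m\ge1$,
\begin{equation}\label{irf}
\sum_{j<m}\|\Psi_j\|\le\bar c\,(\bar c\,m)^\delta .
\end{equation}
Hence $\Psi_1,\dots,\Psi_p$ are bounded, and so is $\Phi$, which is a polynomial
in them. Also $\sum_j\Psi_jz^j$ converges for $|z|<1$, so
$\det(I-zA)=\det\Phi(z)$ has no zero there. Thus all eigenvalues of $A$ have
modulus at most one.

Let $\psi_j'$ be the first row of $\Psi_j$ for $0\le j<h$, and put $\psi_j=0$
for all other $j$. The GIR vector $\beta_h'$ is the first row of $A^h$, and
\begin{equation}
y_{1,t+h}=\beta_h'x_t+e_t,\qquad e_t=\sum_j\psi_j'u_{t+h-j}.
\end{equation}
We measure the size of $e_t$ by
\begin{equation}\label{adef}
a=\sum_j\|\psi_j\|\le Ch^\delta .
\end{equation}

\section{Identification and estimation}\label{s3}

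Let $z_t=(u_t',\dots,u_{t-p+1}')'$, and let $\bPsi$ be the $d\times d$ block
upper triangular matrix with $(i,j)$ block $\Psi_{j-i}$. Iterating the VAR gives
\begin{equation}\label{first}
x_t=\bPsi z_t+A^px_{t-p}\quad(t\ge p),\qquad
\Sigma_{zx}:=\E[z_tx_t']=(I_p\otimes\Sigma_u)\bPsi'.
\end{equation}
Since $\bPsi$ is bounded and triangular with unit diagonal, $\bPsi^{-1}$,
$\Sigma_{zx}$ and $\Sigma_{zx}^{-1}$ are bounded.

Let $\hat\Phi$ and $\hat u_t$ be the coefficients and residuals in the LS
regression of $y_t$ on $x_{t-1}$, $1\le t\le T$. Form $\hat z_t$ from
$\hat u_t$, and collect the $\delta$ extra lags in
$q_t=(y_{t-p}',\dots,y_{t-p-\delta+1}')'$, which is empty when $\delta=0$. DW's
estimator $\hat\beta_h=\hat\beta_h^{\mathrm{LA}(\delta)\text{-2S}}$ is defined by
\begin{equation}\label{est}
\sum_{t=p+\delta}^{T-h}\begin{pmatrix}\hat z_t\\ q_t\end{pmatrix}
\bigl(y_{1,t+h}-x_t'\hat\beta_h-q_t'\hat\gamma\bigr)=0 .
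\end{equation}

For the standard error, let $\hat e_t$ be the residual in the LS regression of
$y_{1,t+h}$ on $x_t$, $1\le t\le T-h$. Obtain $\hat\Sigma_{zx}$ by inserting
$\hat\Phi$ and $\hat\Sigma_u=T^{-1}\sum_{t=1}^T\hat u_t\hat u_t'$ into the
formula in \eqref{first}. With $\bar T=T-h-p+1$ and $n=\bar T-p+1$, set
\[
\hat s_t^*=(\hat e_t,\dots,\hat e_{t+p-1})'\otimes\hat u_t,\qquad
\hat\Omega_{\beta,h}=\hat\Sigma_{zx}^{-1}
\Bigl(\frac1n\sum_{t=p}^{\bar T}\hat s_t^*\hat s_t^{*\prime}\Bigr)
(\hat\Sigma_{zx}')^{-1}.
\]
The statistic of interest is
\begin{equation}
\tau=\bar T^{1/2}\,w'(\hat\beta_h-\beta_h)/\hat\sigma,\qquad
\hat\sigma^2=w'\hat\Omega_{\beta,h}w .
\end{equation}
The proof shows that $\tau$ is well defined with probability tending to one. Its
value on the remaining event is immaterial.

\section{Regression score function and statistical inference}\label{s4}

We maintain DW's two conditions on the innovations in every statement below.

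\begin{assumption}[Mean independence]\label{a1}
For every $t$, $\E[u_t\mid u_s,\ s\ne t]=0$ almost surely.
\end{assumption}

\begin{assumption}[Moments]\label{a2}
\textup{(i)} $\E\|u_t\|^8<\infty$, and there is $\underline c>0$ with
$\E[u_tu_t'\mid\F_{t-1}]\succeq\underline cI$ almost surely.
\textup{(ii)} The cumulants of $u_t\otimes u_t$ of order at most four are
absolutely summable.
\end{assumption}

As usual, part (ii) presupposes that these cumulants are invariant under time
shifts.

\subsection{Reordered regression score function}

The population counterparts of $\hat\Omega_{\beta,h}$ and $\hat\sigma^2$ are
\[
\Omega_{\beta,h}=\Sigma_{zx}^{-1}\Omega_{s,h}(\Sigma_{zx}')^{-1},\qquad
\sigma^2=w'\Omega_{\beta,h}w,
\]
where $\Omega_{s,h}=\sum_{m\in\mathbb Z}\E[z_te_te_{t+m}z_{t+m}']$ is the
long-run variance of the score $z_te_t$. DW's reordered score, and the
combination of it that matters for $\tau$, are
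\begin{equation}
s_t^*=(e_t,\dots,e_{t+p-1})'\otimes u_t,\qquad
\xi_t=v's_t^*,\qquad v=(\Sigma_{zx}')^{-1}w .
\end{equation}

\begin{lemma}[Variance of the score]\label{var}
We have $\sigma^2=\E\xi_t^2$ and $1/C\le\sigma\le Ca$.
\end{lemma}

The proof is in Appendix \ref{pvar}. The identity corresponds to DW's Lemma 4.1.

\subsection{Asymptotic normality}

Define
\begin{equation}
\eta=\frac{a}{\sigma\sqrt T}.
\end{equation}

\begin{proposition}\label{clt}
If $\eta\to0$, then
\[
\frac1{n\sigma^2}\sum_{t=p}^{\bar T}\xi_t^2=1+O_p(\eta)
\qquad\text{and}\qquad
\frac1{\sigma\sqrt n}\sum_{t=p}^{\bar T}\xi_t\xrightarrow{d}N(0,1).
\]
\end{proposition}

The proof is in Appendix \ref{pclt}.

\section{Asymptotic results}\label{s5}

For $T\ge p$, scale the regressors by their covariance matrix at the end of the
sample:
\begin{equation}
\Gamma=\E[x_Tx_T'],\qquad f_t=\Gamma^{-1/2}x_t .
\end{equation}
The next lemma takes the place of DW's Assumption 5.1.

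\begin{lemma}[Sample covariance of the regressors]\label{gram}
\textup{(i)} $\|\Gamma^{-1}\|\le C$, and $\|f_t\|_4\le C$ for $t\le T$.

\textup{(ii)} Let $\kappa\in(0,1]$, and let $\cT\subset\{0,\dots,T\}$ consist of
at least $\kappa T$ consecutive dates. For every integer $M$ with
$4d/\kappa\le M\le T$,
\[
\Prob\Bigl\{\lambda_{\min}\Bigl(\frac1T\sum_{t\in\cT}f_tf_t'\Bigr)
<\frac{\kappa}{4(2M)^{2d}}\Bigr\}\le\frac{C}{\kappa M}.
\]
In particular, $(\sum_{t\in\cT}f_tf_t')^{-1}=O_p(1/T)$ for fixed $\kappa$.
\end{lemma}

The proof is in Appendix \ref{pgram}. Its idea is visible for a random walk. The
long difference $y_t-y_{t-k}$ is a moving average of $k$ shocks, so its sample
variance is close to its variance when $k/T$ is small. Its sum of squares is at
most four times that of $y_t$ on every sample path. Taking $k\approx T/M$
therefore bounds $\sum y_t^2$ from below at the correct order $T^2$.

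\subsection{Limiting results for the feasible estimates}

\begin{proposition}\label{lin}
The estimator and its standard error satisfy
\[
\bar T\,w'(\hat\beta_h-\beta_h)=\sum_{t=p}^{\bar T}\xi_t+O_p(a),\qquad
\hat\sigma=\Bigl(\frac1n\sum_{t=p}^{\bar T}\xi_t^2\Bigr)^{1/2}+O_p(a/\sqrt T).
\]
\end{proposition}

The proof is in Appendix \ref{plin}. After division by $\sigma\sqrt T$ and by
$\sigma$, respectively, both remainders are $O_p(\eta)$.

\subsection{Uniform inference}

\begin{proposition}[Main theorem]\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $Z\sim N(0,1)$. For each
$T$, let $\mathcal S_T$ be a set of triples $(\Phi,h,w)$ with
$\Phi\in\mathcal A(\delta,\bar c)$, $1\le h\le\alpha T$ and $\|w\|=1$. If
$\sup_{\mathcal S_T}\eta\to0$, then
\begin{equation}\label{goal}
\lim_{T\to\infty}\ \sup_{(\Phi,h,w)\in\mathcal S_T}\ \sup_{x\in\mathbb R}\
\bigl|\Prob_\Phi(\tau<x)-\Prob(Z<x)\bigr|=0 .
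\end{equation}
In particular, \eqref{goal} holds in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] $\delta=0$, with no further restriction on $\mathcal S_T$;
\item[\textup{(ii)}] $\delta=1$, $h\le\bar h_T$, and
$\dfrac{\bar h_T}{T}\max\Bigl(1,\dfrac{\bar h_T}{w'\Omega_{\beta,h}w}\Bigr)\to0$
uniformly on $\mathcal S_T$;
\item[\textup{(iii)}] $\delta=2$, $h\le\bar h_T$, and
$\dfrac{\bar h_T^3}{T}\max\Bigl(1,\dfrac{\bar h_T}{w'\Omega_{\beta,h}w}\Bigr)\to0$
uniformly on $\mathcal S_T$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{pmain}. Cases (i)--(iii) are the three parts of
DW's Proposition 5.3. In (ii) and (iii), the bound $h\le\alpha T$ is automatic
for large $T$.

\medskip\noindent Remarks:
\begin{enumerate}
\item DW do not say whether their horizon conditions hold uniformly in $\Phi$ or
at each fixed $\Phi\in\mathcal B(\delta,c,\epsilon)$. The second reading is also
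covered. At a model with $P_1=P_2=0$ we have $\sigma\le Ca\le C$ at every
horizon, so the condition forces $\bar h_T^{2\delta}/T\to0$. Since
$\sigma\ge1/C$ everywhere, it then holds uniformly.

\item Removing DW's Assumption 5.1 matters when $\delta=2$. Their space contains
the scalar model $y_t=y_{t-2}+u_t$, with $P_1=1$ and $P_2=-1$. Their scaling
multiplies the level by $T^{-3/2}$, although $\E y_t^2\le T\Sigma_u$. A diagonal
entry of the scaled sample covariance then has mean $O(T^{-2})$, so the
assumption fails. Proposition \ref{main} covers this model.

\item If $w$ involves only the usual impulse responses, then only the first
block of $v$ is non-zero. Formula \eqref{Q} and Lemma \ref{mom}(i) give
$\sigma^2\ge C^{-1}\sum_j\|\psi_j\|^2\ge a^2/(Ch)$. Thus $\eta^2\le Ch/T$, and
$h/T\to0$ suffices even for I(2) data.
\end{enumerate}

\section{Conclusion}\label{s6}

Uniform inference for two-stage GIR estimates follows from a moment bound for
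squared moving averages, a scalar filter and one linearization. The order of
integration determines how many extra lags are partialled out and how fast $a$
can grow. It plays no other role in the argument, and no high-level condition on
the regressors is needed. Our constants depend on $pK$, so models with a growing
number of lags or variables would require further work.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}\small
\item Dolado, J. J. and L\"utkepohl, H. (1996), `Making Wald tests work for
cointegrated VAR systems', \emph{Econometric Reviews} 15, 369--386.
\item Dufour, J.-M., Pelletier, D. and Renault, E. (2006), `Short run and long
run causality in time series: inference', \emph{Journal of Econometrics} 132,
337--362.
\item Dufour, J.-M. and Renault, E. (1998), `Short run and long run causality in
time series: theory', \emph{Econometrica} 66, 1099--1125.
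\item Dufour, J.-M. and Wang, E. (2024), `Simple robust two-stage estimation and
inference for generalized impulse responses and multi-horizon causality',
arXiv:2409.10820.
\item Granger, C. W. J. (1969), `Investigating causal relations by econometric
models and cross-spectral methods', \emph{Econometrica} 37, 424--438.
\item Guo, J., Wang, E. and Xu, K.-L. (2026), `Intentionally overidentifying
local projections', arXiv:2610.13269.
\item Holberg, C. and Ditlevsen, S. (2023), `Uniform inference for cointegrated
vector autoregressive processes', arXiv:2306.03632.
\item Jord\`a, \`O. (2005), `Estimation and inference of impulse responses by
local projections', \emph{American Economic Review} 95, 161--182.
\item Lai, T. L. and Wei, C. Z. (1985), `Asymptotic properties of multivariate
weighted sums with applications to stochastic regression in linear dynamic
systems', in P. R. Krishnaiah, ed., \emph{Multivariate Analysis VI},
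North-Holland, 375--393.
\item McLeish, D. L. (1974), `Dependent central limit theorems and invariance
principles', \emph{Annals of Probability} 2, 620--628.
\item Montiel Olea, J. L. and Plagborg-M{\o}ller, M. (2021), `Local projection
inference is simpler and more robust than you think', \emph{Econometrica} 89,
1789--1823.
\item Simchowitz, M., Boczar, R. and Recht, B. (2019), `Learning linear
dynamical systems with semi-parametric least squares', arXiv:1902.00768.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018),
`Learning without mixing: towards a sharp analysis of linear system
identification', arXiv:1802.08334.
\item Toda, H. Y. and Yamamoto, T. (1995), `Statistical inference in vector
autoregressions with possibly integrated processes', \emph{Journal of
Econometrics} 66, 225--250.
\item Wiener, N. (1956), `The theory of prediction', in E. F. Beckenbach, ed.,
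\emph{Modern Mathematics for the Engineer}, McGraw-Hill.
\item Xu, K.-L. (2023), `Local projection based inference under general
conditions', SSRN working paper 4372388.
\end{list}

\appendix

\section{Appendix: Lemmas}\label{sA}

The proofs of the following two lemmas use only Assumptions \ref{a1} and
\ref{a2}. The first is applied to the score with $\omega_t=u_t$, and to the
regressors with $\omega_t=1$.

\begin{lemma}[Moments of moving averages]\label{mom}
Let either $\omega_t=1$ for all $t$, or $\omega_t=u_t$ for all $t$. Let
$X_t=\sum_{j\ge1}\omega_t'Q_ju_{t+j}$ be a finite sum with non-random matrices
$Q_j$. Put $b_j=\|Q_j\|$, $|b|_1=\sum_jb_j$ and $|b|_2=(\sum_jb_j^2)^{1/2}$.
\begin{enumerate}
\item[\textup{(i)}] $\E X_t^2$ does not depend on $t$, and
$|b|_2/C\le\|X_t\|_2\le\|X_t\|_4\le C|b|_2$.
\item[\textup{(ii)}] For a sum over any $N$ consecutive dates,
$\|\sum_t(X_t^2-\E X_t^2)\|_2\le C\sqrt N\,|b|_1|b|_2$.
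\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{pmom}.

\begin{lemma}[Products with future innovations]\label{orth}
Let $g_t$ be $\F_t$-measurable vectors with $\|g_t\|_4\le C$. For sums over any
interval in $\{0,\dots,T\}$, and for every $j\ge1$,
\[
\Bigl\|\sum_tg_tu_{t+j}'\Bigr\|_2\le C\sqrt T,\qquad
\Bigl\|\sum_tg_te_t\Bigr\|_2\le Ca\sqrt T,\qquad
\Bigl\|\sum_t(u_tu_t'-\Sigma_u)\Bigr\|_2\le C\sqrt T .
\]
\end{lemma}

The proof is in Appendix \ref{porth}.

\section{Appendix: Proofs}\label{sB}

\subsection{Lemma \ref{var} (Variance of the score)}\label{pvar}

\begin{proof}
Partition $v$ into $K$-vectors $v_0,\dots,v_{p-1}$. Substituting for $e_{t+i}$
gives
\begin{equation}\label{Q}
\xi_t=\sum_{j\ge1}u_t'Q_ju_{t+j},\qquad
Q_j=\sum_{i=0}^{p-1}v_i\psi_{h+i-j}',\qquad |b|_1\le Ca .
\end{equation}
Lemma \ref{mom} therefore applies to $\xi_t$. It applies equally to any other
linear combination of $s_t^*$, so $\E[s_t^*s_t^{*\prime}]$ does not depend on
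$t$. The errors $e_t,\dots,e_{t+p-1}$ involve only innovations after date $t$.
By Assumption \ref{a1},
\begin{equation}\label{rev}
\E[s_t^*\mid u_{t+1},u_{t+2},\dots]=0,
\end{equation}
so $s_t^*$ is serially uncorrelated. Block $i$ of $z_te_t$ is block $i$ of
$s_{t-i}^*$, for $0\le i<p$. Hence only the lag $m=j-i$ contributes to block
$(i,j)$ of $\Omega_{s,h}$. This gives $\Omega_{s,h}=\E[s_t^*s_t^{*\prime}]$ and
$\sigma^2=\E\xi_t^2$. By Lemma \ref{mom}(i),
\begin{equation}\label{sb}
|b|_2/C\le\sigma\le C|b|_2\le Ca .
\end{equation}
Finally, $\psi_0$ is the first unit vector, so the first column of $Q_{h+i}$ is
$v_i+\sum_{l>i}\psi_{l-i,1}v_l$ for $0\le i<p$. This is a triangular system in
$v$ with unit diagonal and, by \eqref{irf}, bounded coefficients. Solving it
gives $1=\|w\|\le C\|v\|\le C|b|_2\le C\sigma$.
\end{proof}

\subsection{Proposition \ref{clt} (Asymptotic normality)}\label{pclt}

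\begin{proof}
By Lemma \ref{mom}(ii), \eqref{Q} and \eqref{sb}, we have
$\|\sum_{t=p}^{\bar T}(\xi_t^2-\sigma^2)\|_2\le C\sqrt n\,a\sigma$. Since
$n\ge T/C$ for large $T$, the first claim follows.

For the second, we use McLeish (1974, Theorem 2.3): if $(Y_{T,t})$ is a
martingale difference array with $\sum_tY_{T,t}^2\xrightarrow{p}1$, and
$\max_t|Y_{T,t}|$ is bounded in $L^2$ and tends to zero in probability, then
$\sum_tY_{T,t}\xrightarrow{d}N(0,1)$. Take $Y_{T,t}=\xi_t/(\sigma\sqrt n)$ in
the order $t=\bar T,\bar T-1,\dots,p$, with the filtration generated by
$(u_s)_{s\ge t}$. These are martingale differences by \eqref{rev}. The first
claim gives the condition on the squares, and Lemma \ref{mom}(i) gives
$\E\max_tY_{T,t}^4\le\sum_t\E Y_{T,t}^4\le C/n$.
\end{proof}

\subsection{Lemma \ref{gram} (Sample covariance of the regressors)}\label{pgram}

\begin{proof}
(i) The two terms of $x_T$ in \eqref{first} are uncorrelated, so
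$\Gamma\succeq\bPsi(I_p\otimes\Sigma_u)\bPsi'\succeq I/C$. Since
$x_t=\sum_{0\le j<t}A^jJu_{t-j}$, we have $\E[x_tx_t']\preceq\Gamma$ for
$t\le T$. Each coordinate of $f_t$ is thus a finite moving average with variance
at most one, and Lemma \ref{mom}(i) bounds its fourth moment.

(ii) Let $k=\lceil T/M\rceil\le2T/M$, and let $\lambda_1,\dots,\lambda_d$ be the
eigenvalues of $A^k$, so that $|\lambda_i|\le1$. Define a real polynomial and a
filtered series by
\[
\chi(z)=\prod_{i=1}^d(1-\lambda_iz)=\sum_{i=0}^d\chi_iz^i,\qquad
\zeta_t=\chi(L^k)x_t=\sum_{0\le j<t}W_ju_{t-j}.
\]
For $j\ge dk$, the Cayley--Hamilton theorem gives
$W_j=A^{j-dk}\sum_i\chi_i(A^k)^{d-i}J=0$. Therefore
\[
\E[\zeta_t\zeta_t']\preceq V:=\sum_{j<dk}W_j\Sigma_uW_j'
\]
for all $t$, with equality for $t\ge dk$. We now compare $x_t$ with $\zeta_t$ in
both directions.

Because $x_t=0$ for $t\le0$ and $Mk\ge T$,
\[
x_T=\prod_{i=1}^d(1-\lambda_i^ML^{Mk})\,x_T
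=\prod_{i=1}^d\Bigl(\sum_{m=0}^{M-1}\lambda_i^mL^{mk}\Bigr)\zeta_T .
\]
The absolute values of the coefficients of the last filter sum to at most $M^d$.
Minkowski's inequality gives $\|\theta'x_T\|_2\le M^d(\theta'V\theta)^{1/2}$ for
every $\theta\in\mathbb R^d$, that is,
\begin{equation}\label{g1}
V\succeq M^{-2d}\,\Gamma .
\end{equation}

Next, let $\cT'$ be $\cT$ without its first $dk$ dates. It has
$N\ge\kappa T/2$ elements. Since $\sum_i|\chi_i|\le2^d$, the triangle inequality
in $\mathbb R^N$, applied to $(\theta'\zeta_t)_{t\in\cT'}$, gives on every
sample path
\begin{equation}\label{g2}
\sum_{t\in\cT}x_tx_t'\succeq4^{-d}\sum_{t\in\cT'}\zeta_t\zeta_t' .
\end{equation}

By \eqref{g1}, $V$ is invertible. Put
$\Delta=N^{-1}\sum_{t\in\cT'}V^{-1/2}\zeta_t\zeta_t'V^{-1/2}-I$. For a unit
vector $\theta$ and $t\in\cT'$, the variable $\theta'V^{-1/2}\zeta_t$ has
variance one. It has the form $X_{t-dk}$ of Lemma \ref{mom}, with $\omega_t=1$
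and $dk$ terms. Hence $|b|_2\le C$ and $|b|_1\le C\sqrt k$, and Lemma
\ref{mom}(ii) yields
\[
\E(\theta'\Delta\theta)^2\le Ck/N\le C/(\kappa M).
\]
By polarization, $\E\|\Delta\|^2\le C/(\kappa M)$. So $\|\Delta\|\le1/2$ outside
an event of probability at most $C/(\kappa M)$. When $\|\Delta\|\le1/2$,
\eqref{g2} and \eqref{g1} give
\[
\sum_{t\in\cT}x_tx_t'\succeq4^{-d}\,\frac N2\,V
\succeq\frac{\kappa T}{4(2M)^{2d}}\,\Gamma .\qedhere
\]
\end{proof}

\subsection{Proposition \ref{lin} (Feasible estimates)}\label{plin}

\begin{proof}
We apply Lemma \ref{gram} with $\kappa=(1-\alpha)/2$ and $T$ large. We also use,
without comment, that a sum of at most $T$ products of two factors bounded in
$L^2$ is $O_p(T)$.

\medskip\noindent\textbf{Step 1: the LS residuals.}
Replacing the regressor $x_t$ by $f_t$ does not change LS residuals. By Lemmas
\ref{gram} and \ref{orth},
\begin{align}
\hat u_t-u_t&=-\Lambda_uf_{t-1},&
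\Lambda_u&=\sum_{s=1}^Tu_sf_{s-1}'\Bigl(\sum_{s=1}^Tf_{s-1}f_{s-1}'\Bigr)^{-1}
=O_p(T^{-1/2}),\label{uhat}\\
\hat e_t-e_t&=-\Lambda_ef_t,&
\Lambda_e&=\sum_{s=1}^{T-h}e_sf_s'\Bigl(\sum_{s=1}^{T-h}f_sf_s'\Bigr)^{-1}
=O_p(aT^{-1/2}).\label{ehat}
\end{align}
In particular, $\hat\Phi-\Phi=\Lambda_u\Gamma^{-1/2}=O_p(T^{-1/2})$. By
\eqref{uhat} and Lemma \ref{orth}, also $\hat\Sigma_u-\Sigma_u=O_p(T^{-1/2})$.
The matrix $\Sigma_{zx}$ is a polynomial in the bounded arguments
$(\Phi,\Sigma_u)$ and has a bounded inverse. Hence
\begin{equation}\label{vhat}
\hat v:=(\hat\Sigma_{zx}')^{-1}w=v+O_p(T^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: the extra lags.}
In Steps 2--4, unmarked sums run over $p+\delta\le t\le T-h$. Let $\tilde z_t$
be the residual in the LS regression of $\hat z_t$ on $q_t$ over these dates,
with $\tilde z_t=\hat z_t$ if $\delta=0$. Put $F_t=(f_{t-1}',\dots,f_{t-p}')'$.
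We claim that
\begin{equation}\label{zt}
\tilde z_t=z_t+\Lambda F_t,\qquad\Lambda=O_p(T^{-1/2}),
\end{equation}
with $\Lambda$ the same for all $t$. By \eqref{uhat}, $\hat z_t$ has this form,
so only the fitted value remains.

We have $q_t=Hx_{t-p}$ for a selection matrix $H$. We may therefore regress on
$Uf_{t-p}$ instead of $q_t$, where $U=(H\Gamma H')^{-1/2}H\Gamma^{1/2}$. Since
$UU'=I$, Lemma \ref{gram} gives $(U\sum f_{t-p}f_{t-p}'U')^{-1}=O_p(1/T)$. All
innovations in $z_t$ are dated after $t-p$, so Lemma \ref{orth} and \eqref{uhat}
give $\sum\hat z_tf_{t-p}'=O_p(\sqrt T)$. The fitted value is thus an
$O_p(T^{-1/2})$ matrix times $f_{t-p}$, which proves \eqref{zt}.

Eliminating $\hat\gamma$ from \eqref{est} now leaves
\begin{equation}\label{fwl}
\Bigl(\sum\tilde z_tx_t'\Bigr)(\hat\beta_h-\beta_h)=\sum\tilde z_te_t .
\end{equation}

\medskip\noindent\textbf{Step 3: the left side of \eqref{fwl}.}
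The series $\nu_t=D(L)y_t=\sum_{0\le j<t}\Theta_ju_{t-j}$ satisfies
$\|\nu_t\|_4\le C$. Solve the recursion $D(L)y_s=\nu_s$ forward for
$s=t-p+1,\dots,t$, starting from the $\delta$ values in $q_t$. This shows that,
for a non-random matrix $\Xi$, the vector $x_t-\Xi q_t$ is a linear combination
of $\nu_{t-p+1},\dots,\nu_t$ with bounded coefficients. By \eqref{first},
\[
r_t:=x_t-\Xi q_t-\bPsi z_t=A^px_{t-p}-\Xi q_t .
\]
The first expression shows that $\|r_t\|_4\le C$, and the second that $r_t$ is
$\F_{t-p}$-measurable. Lemma \ref{orth}, applied block by block, shows that
$\sum z_tr_t'$ and $\sum(z_tz_t'-I_p\otimes\Sigma_u)$ are $O_p(\sqrt T)$. Using
$\sum\tilde z_tq_t'=0$ and \eqref{zt}, we get
\begin{equation}\label{den}
\sum\tilde z_tx_t'=\sum(z_t+\Lambda F_t)(\bPsi z_t+r_t)'
=\bar T\,\Sigma_{zx}+O_p(\sqrt T).
\end{equation}
In particular, \eqref{est} has a unique solution with probability tending to one.

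\medskip\noindent\textbf{Step 4: the right side of \eqref{fwl}.}
Lemma \ref{orth} gives $\Lambda\sum F_te_t=O_p(a)$. Block $i$ of $\sum z_te_t$
and block $i$ of $\sum_{t=p}^{\bar T}s_t^*$ are both sums of $u_te_{t+i}$, over
ranges that differ by a bounded number of dates. Since $\|e_t\|_4\le Ca$, each
such term has $L^2$ norm at most $Ca$. Thus
\[
\sum\tilde z_te_t=\sum_{t=p}^{\bar T}s_t^*+O_p(a).
\]
The last sum is $O_p(a\sqrt T)$, because its terms are uncorrelated. Combining
this with \eqref{fwl} and \eqref{den},
\[
\bar T\,w'(\hat\beta_h-\beta_h)
=\bigl(v+O_p(T^{-1/2})\bigr)'\Bigl(\sum_{t=p}^{\bar T}s_t^*+O_p(a)\Bigr)
=\sum_{t=p}^{\bar T}\xi_t+O_p(a).
\]

\medskip\noindent\textbf{Step 5: the standard error.}
Write $[Y_t]_r=(n^{-1}\sum_{t=p}^{\bar T}\|Y_t\|^r)^{1/r}$. By Markov's
inequality, $[Y_t]_r=O_p(\max_t\|Y_t\|_r)$. Since
$\hat\sigma=[\hat v'\hat s_t^*]_2$, the triangle and Cauchy--Schwarz
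inequalities give
\[
\bigl|\hat\sigma-[\xi_t]_2\bigr|\le\|\hat v-v\|\,[s_t^*]_2
+\|\hat v\|\sum_{i=0}^{p-1}\Bigl([\hat e_{t+i}-e_{t+i}]_4\,[\hat u_t]_4
+[e_{t+i}]_4\,[\hat u_t-u_t]_4\Bigr).
\]
Every term is $O_p(a/\sqrt T)$, by \eqref{uhat}--\eqref{vhat} and the bounds
$\|f_t\|_4\le C$, $\|e_t\|_4\le Ca$ and $\|s_t^*\|_2\le Ca$.
\end{proof}

\subsection{Proposition \ref{main} (Uniform convergence)}\label{pmain}

\begin{proof}
Take any sequence of triples in $\mathcal S_T$. Then $\eta\to0$ and
$n/\bar T\to1$, so Propositions \ref{clt} and \ref{lin} give
\[
\tau=\frac{(\sigma\sqrt{\bar T})^{-1}\sum_{t=p}^{\bar T}\xi_t+O_p(\eta)}
{1+O_p(\eta)}\xrightarrow{d}N(0,1).
\]
The limiting distribution function is continuous, so the convergence is uniform
in $x$. Choosing for each $T$ a triple within $1/T$ of the supremum proves
\eqref{goal}.

By \eqref{adef}, $\eta^2\le Ch^{2\delta}/(T\sigma^2)$. In case (i) this is at
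most $C/T$, by Lemma \ref{var}. In cases (ii) and (iii) it is at most $C$ times
the quantity assumed to tend to zero.
\end{proof}

\subsection{Lemma \ref{mom}}\label{pmom}

\begin{proof}
By Assumption \ref{a1}, a product of at most eight coordinates of innovations
has mean zero \emph{whenever some date occurs in it exactly once}. Put
$X_{tj}=\omega_t'Q_ju_{t+j}$. H\"older's inequality gives $\|X_{tj}\|_4\le Cb_j$.

(i) By the rule just stated,
\[
\E X_t^2=\sum_j\E X_{tj}^2,\qquad
\E X_t^4\le3\sum_{i,j}\E[X_{ti}^2X_{tj}^2]\le C|b|_2^4 .
\]
By Assumption \ref{a2}(ii), $\E X_{tj}^2$ does not depend on $t$. Taking $t=1$
and conditioning on $\F_j$ gives
$\E X_{1j}^2\ge\underline c\,\E\|Q_j'\omega_1\|^2\ge b_j^2/C$.

(ii) Write $X_t^2=\sum_jX_{tj}^2+2G_t$, where $G_t=\sum_{i<j}X_{ti}X_{tj}$ has
mean zero.

\emph{Cross products.} Let $m\ge0$, $i<j$ and $k<l$, and consider
$\E[X_{ti}X_{tj}X_{t+m,k}X_{t+m,l}]$. The dates $t+m+k$ and $t+m+l$ are distinct
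and later than both $t$ and $t+m$. So the expectation vanishes unless
$(i,j)=(k+m,l+m)$. By the Cauchy--Schwarz inequality,
\[
|\E[G_tG_{t+m}]|\le C\Bigl(\sum_kb_kb_{k+m}\Bigr)^2
\le C|b|_2^2\sum_kb_kb_{k+m}.
\]
Summing over $m\ge0$ gives at most $C|b|_2^2|b|_1^2$. Hence
$\|\sum_tG_t\|_2\le C\sqrt N\,|b|_1|b|_2$.

\emph{Squares.} We have
$X_{tj}^2=(\omega_t\otimes\omega_t)'(Q_j\otimes Q_j)(u_{t+j}\otimes u_{t+j})$.
Up to an additive constant, this is a combination of a bounded number of terms
$Y_t$, $Z_{t+j}$ and $Y_tZ_{t+j}$, with coefficients at most $Cb_j^2$ in
absolute value. Here $Y_t$ and $Z_t$ denote centered coordinates of
$u_t\otimes u_t$. Each of these series has absolutely summable autocovariances,
uniformly in $j$, by Assumption \ref{a2}(ii) and the identity
\begin{align*}
\mathrm{Cov}(Y_0Z_j,Y_mZ_{m+j})
={}&\E[Y_0Y_m]\,\E[Z_0Z_m]+\E[Y_0Z_{m+j}]\,\E[Z_jY_m]\\
&+\mathrm{cum}(Y_0,Z_j,Y_m,Z_{m+j}).
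\end{align*}
Hence $\|\sum_t(X_{tj}^2-\E X_{tj}^2)\|_2\le C\sqrt N\,b_j^2$. Summing over $j$
and using $|b|_2\le|b|_1$ completes the proof.
\end{proof}

\subsection{Lemma \ref{orth}}\label{porth}

\begin{proof}
The terms $g_tu_{t+j}'$ are martingale differences with respect to
$(\F_{t+j})_t$ and are bounded in $L^2$. This gives the first bound. The second
follows from the first and the triangle inequality, since
$e_t=\sum_{j=0}^{h-1}\psi_j'u_{t+h-j}$. The third holds because $u_t\otimes u_t$
has absolutely summable autocovariances.
\end{proof}

\section{Appendix: The rotation matrix}\label{sC}

DW's Definition 2.1 states only a lower bound on $\Pi$, while their proofs treat
$\|\Pi\|\|\Pi^{-1}\|$ as a constant (see their Appendix D.7). The following
example, which is not used above, shows why we do the same.

Without such a bound, $\mathcal B(0,c,\epsilon)$ would contain the VAR(1)
\[
y_{1t}=u_{1t},\qquad y_{2t}=m\,y_{1,t-1}+u_{2t}
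\]
for every $m$: take $\Pi$ diagonal with a large first entry. Let the $u_t$ be
independent $N(0,I_2)$, $h=1$ and $w=(0,1)'$. Dividing the regressor $y_{2t}$ by
$m$ does not change $\hat u_t$ or $\hat e_t$, and these alone determine
$\hat\sigma$ when $p=1$. It multiplies $w'(\hat\beta_h-\beta_h)$ by $m$.

Fix $T$ and let $m\to\infty$. The rescaled regressors converge to
$y_t^\circ=(y_{1t},y_{1,t-1})'$. Thus $m\tau$ has a finite limit, provided that
the limit of $\hat\sigma$ is positive and the limit of
$\sum_{t<T}\hat u_ty_t^{\circ\prime}$ is invertible. Both conditions hold with
probability tending to one as $T\to\infty$. Indeed, the first limit is
$1+o_p(1)$. The second has first column $T\{(1,0)'+o_p(1)\}$ and, by the normal
equations, second column $-\hat u_Tu_{1,T-1}$. Its determinant is therefore
$-Tu_{1,T-1}\{u_{2T}+o_p(1)\}$. Hence $\tau\xrightarrow{p}0$ if $m$ grows fast
enough with $T$, and uniform normality fails.

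\end{document}
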